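# Degrees of Freedom of Exponential and Trigonometric Hidden Units in Tests for Neglected Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks, linearity hypothesis, quasi-likelihood ratio test, degrees of freedom, Wilks phenomenon, exponential sums

## Abstract

We study the quasi-likelihood ratio (QLR) test of linearity against a network with $q$ trained hidden units, input weights in a compact set, and unrestricted output weights. The activation may be the exponential, the sine, or any other non-polynomial solution of a homogeneous linear differential equation with constant coefficients. Errors are conditionally homoskedastic martingale differences. The density of the $k$ predictors lies in a class that includes the Gaussian densities and certain compactly supported ones. For every fixed $k$, we prove that the mean and the critical values of the asymptotic null distribution have exact order $q$, with no logarithmic factor and no separation between units. For exponential units with Gaussian predictors, we find the order of the mean jointly in $q$ and the weight set. For exponential units with one predictor, under a mild tail condition, the null distribution approaches $\chi^2_q$ as $q$ grows, although $2q$ hidden-unit parameters are fitted. With several predictors this calibration fails.

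## 1 Introduction

Artificial neural networks (ANNs) are attractive for specification testing because they can approximate any reasonable regression function (White (1989), Lee, White, and Granger (1993)). Approximation requires many hidden units, however, and each trained unit also fits some noise. Anyone comparing a fitted network with a linear model must know how much. In a regular model, each parameter costs one degree of freedom. What does a hidden unit cost?

Cho, Ishida, and White (2011, CIW hereafter) show why this is delicate even for one unit. Linearity holds when the output weight vanishes (their type 1 null) and also when the input weights vanish (type 2). They find that the type 1 limit of the quasi-likelihood ratio (QLR) statistic covers both cases, and they report critical values that rise with the size of the input-weight set $\Delta$. White and Cho (2012) extend the analysis to higher-order expansions. With $q$ units, any group of input weights can vanish or merge while the output weights cancel. The required order of expansion then grows with $q$, and with several predictors the number of ways to degenerate grows rapidly too.

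For a fixed architecture and compact parameter space, the null limit is known under various conditions to be the supremum of a squared Gaussian process; see Dacunha-Castelle and Gassiat (1999), Liu and Shao (2003), Watanabe (2009), and Rynkiewicz (2013). With unbounded input weights, the statistic can diverge with the sample size $n$ (Fukumizu (2003)). These results do not give the size of the limit as a function of $q$. Capacity bounds such as those of Karpinski and Macintyre (1997) are superlinear in $q$ and lead to further factors of $\log n$. For sums of $q$ exponentials in one variable, observed on a grid, Ostrovskii (2024) obtains estimation and detection bounds of order $q$ times powers of $\log n$ and $\log q$. The degrees of freedom of the network likelihood ratio have so far been estimated by simulation (e.g., Zhou and Landsittel (2026)).

We determine their order for a class of activations that includes the exponential of Bierens (1990) and CIW, as well as the sine. The predictors satisfy a density condition, A3 below, that covers Gaussian autoregressions. Writing $T_q$ for the null limit, we obtain three results.

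1. For $k$ predictors, $q+(k-1)\lfloor q/2\rfloor\le E[T_q]\le Cq$, where $C$ does not depend on $q$.
2. For exponential units and Gaussian predictors, $E[T_q]$ has order $q\log(2+N/q)$, where $N$ is the number of unit balls needed to cover $\Delta$. The constants depend only on $k$.
3. For exponential units and $k=1$, under a mild tail condition, $T_q=\chi^2_q+o_{\mathbb P}(\sqrt q)$. The chi-squared variable is the limit of the polynomial test generated by the type 2 null.

Thus, for wide exponential networks, CIW's two nulls exchange roles. The type 2 null alone accounts for the order of the statistic, and in the setting of the third result it accounts for the limiting distribution.

The main step is an approximation theorem. Every hidden layer is close to a subspace of one of $e^{O(q)}$ fixed linear models, each of dimension $O(q)$. Its proof uses several established ideas. We force interpolation through logarithmic poles in Hörmander's (1965) $L^2$ estimate, as in Bombieri (1970) and Berndtsson and Ortega-Cerdà (1995). Our weight is built from a partial Bergman kernel, an object studied by Ross and Singer (2017), among others. We count dimensions by traces, following Landau (1967); a trace identity is also central to Ostrovskii (2024). Finally, we count connected sets as in the theory of greedy lattice animals (Cox, Gandolfi, Griffin, and Kesten (1993)). To our knowledge, the approximation theorem and the three results above are new.

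Section 2 states the assumptions and the general results. Section 3 treats Gaussian predictors and, for a family of bounded predictors, lets the width grow with the sample size. Section 4 concludes. All proofs are in the Appendix.

## 2 The DGP and the Network Model

**Assumption A1 (DGP):** *$\{(Y_t,X_t')'\in\mathbb R^{1+k}\}$ is strictly stationary and ergodic, with $E|Y_t|<\infty$. The error $U_t:=Y_t-E[Y_t|X_t]$ satisfies $E[U_t|X_t,U_{t-1},X_{t-1},\ldots]=0$ and $E[U_t^2|X_t]=\sigma^2\in(0,\infty)$.*

**Assumption A2 (Model):** *The activation $\Psi(u)=\sum_l P_l(u)e^{\omega_lu}$ is a finite sum, with polynomials $P_l$ and distinct $\omega_l\in\mathbb C$. It is real-valued and is not a polynomial. The set $\Delta\subset\mathbb R^k$ is compact with non-empty interior, and $B\subset\mathbb R$ is non-empty. The model $\mathcal M_q$ consists of the functions*
$$x\mapsto\alpha+x'\beta+\sum_{j=1}^q\lambda_j\Psi(b_j+x'\delta_j),\qquad \alpha,\lambda_j\in\mathbb R,\quad \beta\in\mathbb R^k,\quad b_j\in B,\quad \delta_j\in\Delta .$$

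A singleton $B$ fixes the biases, and $B=\mathbb R$ lets them be trained. We write $f\asymp g$ if $f$ lies between two positive constant multiples of $g$. For a convex $w:\mathbb R^k\to\mathbb R$, define
$$p_w(x):=\Big\{(2\pi)^k\int_{\mathbb R^k}e^{2a'x-w(a)}\,da\Big\}^{-1},$$
with the convention $1/\infty=0$.

**Assumption A3 (Predictors):** *$X_t$ has a density $p\asymp p_w$, where $w\in C^3(\mathbb R^k)$ has a positive definite Hessian $H$, and*

*(i) for some $M$, $|D^3w(a)[u,u,u]|\le M\{u'H(a)u\}^{3/2}$ for all $a,u$;*

*(ii) for some $\kappa\in(0,1)$ and some convex $v$, the function $\kappa w-\log\det H-v$ is bounded.*

The following examples are the ones we have in mind.

**Lemma 1.** *A3 holds in each of these cases:*

*(i) $p\asymp e^{-\Lambda}$, where the eigenvalues of the Hessian of $\Lambda\in C^2(\mathbb R^k)$ lie in a compact subset of $(0,\infty)$. This includes every nondegenerate Gaussian density.*

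*(ii) $p\asymp\prod_{i=1}^k(1-x_i^2)^\gamma$ on $[-1,1]^k$ and $p=0$ elsewhere, where $\gamma>3$.*

The null hypothesis $\mathcal H_0$ is that $E[Y_t|X_t]$ is affine in $X_t$, and so belongs to $\mathcal M_0$. The test statistic is
$$QLR_n(q):=n\big(1-\hat\sigma^2_{n,q}/\hat\sigma^2_{n,0}\big),\qquad \hat\sigma^2_{n,q}:=\inf_{f\in\mathcal M_q}\frac1n\sum_{t=1}^n\{Y_t-f(X_t)\}^2 .$$

### 2.1 The Null Distribution for a Fixed Width

Let $\|\cdot\|$ be the norm of $L^2(p)$. Let $W$ be the centered Gaussian process, indexed by real $f\in L^2(p)$, with $E[W(f)W(g)]=\int fg\,p$. For a symmetric cone $\mathcal C$, write
$$|W|_{\mathcal C}:=\sup\{W(f):f\in\mathcal C,\ \|f\|\le1\},$$
using a separable version of $W$. If $\mathcal C$ is a linear space of dimension $\nu$, then $|W|^2_{\mathcal C}\sim\chi^2_\nu$. Since $\mathcal M_q$ is a union of linear spaces containing $\mathcal M_0$,
$$T_q:=|W|^2_{\mathcal M_q}-|W|^2_{\mathcal M_0}=|W|^2_{\mathcal M_q\cap\mathcal M_0^\perp}. \tag{1}$$

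**Theorem 1.** *Given A1 to A3 and $\mathcal H_0$, $QLR_n(q)\Rightarrow T_q$ for each fixed $q$.*

This is a result of the familiar type cited in the introduction. We prove it because our output weights are unbounded and of either sign. The limit is unchanged if they are confined to a fixed neighborhood of zero, as in CIW. Our interest is in the size of $T_q$.

### 2.2 Degrees of Freedom with Any Number of Predictors

For $\Gamma\subset\mathbb C^k$, let $\mathcal E_m(\Gamma)$ be the set of sums $\sum_{j=1}^mc_je^{\zeta_j'x}$ with $c_j\in\mathbb C$ and $\zeta_j\in\Gamma$. A prime denotes transposition without conjugation. Give $\mathbb C^k$ the Riemannian metric in which a vector $u$ at the point $z$ has length $|H(\operatorname{Re}z)^{1/2}u|$. Let $N(\Gamma)$ be the smallest number of unit balls in this metric that cover $\Gamma$.

**Lemma 2.** *Given A2 and A3, let $\Gamma_\Delta$ be the closed unit neighborhood of $\{0\}\cup\bigcup_l\omega_l\Delta$, and let $m_q:=k+1+q\sum_l(1+\deg P_l)$. Then $\Gamma_\Delta$ is compact. Every element of $\mathcal M_q$ is a limit of elements of $\mathcal E_{m_q}(\Gamma_\Delta)$, both in $L^2(p)$ and locally uniformly on $\mathbb C^k$.*

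It therefore suffices to understand exponential sums. The next theorem is our central result.

**Theorem 2.** *Given A3, for each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $p$, and $w$, with the following property. For every compact $\Gamma\subset\mathbb C^k$ and every $m\ge1$, there is a list of at most*
$$e^{C_\epsilon m}\{1+N(\Gamma)/m\}^m$$
*subspaces of complex $L^2(p)$, each of dimension at most $C_\epsilon m$, such that for any $\zeta_1,\ldots,\zeta_m\in\Gamma$, some $E$ in the list satisfies*
$$\operatorname{dist}(f,E)\le\epsilon\|f\|\quad\text{for all } f\in\operatorname{span}\{e^{\zeta_1'x},\ldots,e^{\zeta_m'x}\}.$$

The error is relative to $\|f\|$ rather than to the size of the coefficients, and the exponents need not be separated. The theorem thus covers every degenerate limit of a network at once.

The idea of the proof is as follows. The Laplace transform carries $L^2(p)$ onto a weighted space of entire functions on $\mathbb C^k$. We show that the transform of $f$ has almost all of its mass on $O(m)$ unit balls, and that these balls form connected clusters attached to the (conjugated) exponents. Connectedness is what removes the logarithm. Each freely placed ball would add a logarithmic term to the entropy, whereas there are only $e^{O(m)}$ clusters of total size $O(m)$ with given roots.

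The difference of two $m$-term sums is a $2m$-term sum, so Theorem 2 can be reapplied at every scale. Let $\mathcal R_m(\Gamma)$ be the set of real-valued functions in the $L^2(p)$ closure of $\mathcal E_m(\Gamma)$.

**Lemma 3.** *Given A3, there is $C$, depending only on $p$ and $w$, such that the following holds for all $m$ and all compact $\Gamma$, with $D:=Cm\log\{2+N(\Gamma)/m\}$. For each $j\ge1$, the set $\{f\in\mathcal R_m(\Gamma):\|f\|\le1\}$ is covered by $e^{jD}$ balls of radius $2^{-j}$. Moreover, $E|W|^2_{\mathcal R_m(\Gamma)}\le CD$.*

**Theorem 3.** *Given A2 and A3, let $\nu_q:=q+(k-1)\lfloor q/2\rfloor$. There is a constant $C$, depending on $k$, $p$, $\Psi$, and $\Delta$, such that for all $q\ge1$,*

*(i) $T_q$ is almost surely at least as large as a $\chi^2_{\nu_q}$ variable;*

*(ii) $\nu_q\le E[T_q]\le Cq$;*

*(iii) $\operatorname{var}(T_q)\le4E[T_q]$.*

At any fixed level, the asymptotic critical value is therefore $E[T_q]+O(\sqrt q)$, which has exact order $q$. A trained hidden unit costs a bounded number of degrees of freedom, however wide the network.

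The lower bound does not depend on $\Delta$. By monotone convergence it persists as $\Delta$ shrinks to the origin, so the type 2 null alone produces the full order of $T_q$.

### 2.3 The Chi-Squared Limit with One Predictor

With one predictor and exponential units we can identify the constant and the fluctuations. As $\delta_1,\ldots,\delta_q\to0$, the span of $1,x,e^{\delta_1x},\ldots,e^{\delta_qx}$ tends to the space $\mathcal P_{q+1}$ of polynomials of degree at most $q+1$. The type 2 null therefore leads to
$$Q_q:=|W|^2_{\mathcal P_{q+1}}-|W|^2_{\mathcal M_0}\sim\chi^2_q .$$
This is the null limit of a polynomial test of the kind considered by Teräsvirta, Lin, and Granger (1993) and, with growing degree, by Hong and White (1995).

**Assumption A4 (Tails):** *For some $s\ge1$ and $C<\infty$, $w(a)\le C(1+|a|)^s$.*

Both cases of Lemma 1 satisfy A4.

**Theorem 4.** *Given A2 to A4, let $k=1$ and $\Psi=\exp$. As $q\to\infty$,*
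$$T_q=Q_q+O_{\mathbb P}\big(q^{1/2-1/(10s)}\big),\qquad\text{and hence}\qquad \frac{T_q-q}{\sqrt{2q}}\Rightarrow N(0,1).$$

This is a Wilks phenomenon in the sense of Fan, Zhang, and Zhang (2001): the limit depends on neither $p$ nor $\Delta$. Letting $n\to\infty$ and then $q\to\infty$, the $\chi^2_q$ critical value gives the correct size. The $\chi^2_{2q}$ critical value suggested by the parameter count gives size zero. For $k\ge2$, Theorem 3(i) shows that the $\chi^2_q$ critical value gives size one.

## 3 Two Modeling Exercises

### 3.1 Gaussian Predictors and the Size of the Weight Set

CIW's worked example has one exponential unit and a Gaussian first-order autoregression. The next result allows any number of units and any number of lags. Its constants are uniform over all weight sets.

**Theorem 5.** *Given A2, let $\Psi=\exp$ and $X_t\sim N(\mu,\Sigma)$, with $\Sigma$ nonsingular. Let $N_\Delta$ be the smallest number of unit balls in the norm $(\delta'\Sigma\delta)^{1/2}$ that cover $\Delta$. There are constants $0<c_k<C_k<\infty$, depending only on $k$, such that for all $q\ge1$,*
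$$c_k\,q\log(2+N_\Delta/q)\le E[T_q]\le C_k\,q\log(2+N_\Delta/q).$$

For one unit, the mean grows like $\log N_\Delta$, in line with the rising critical values in CIW's Table 1. Once $q\ge N_\Delta$, the weight set affects the mean by at most a factor depending on $k$.

### 3.2 Bounded Predictors and a Growing Width

So far we have let $n$ grow before $q$. For the bounded predictors of Lemma 1(ii), the two may grow together.

**Theorem 6.** *Given A1, A2, and $\mathcal H_0$, suppose that the observations are independent, that $E|U_t|^3<\infty$, and that $p$ is as in Lemma 1(ii). There is $c>0$, depending only on $k$ and $\gamma$, such that if $q_n\le n^c$, then on a suitable probability space*
$$QLR_n(q_n)=T_{q_n}+o_{\mathbb P}(1).$$
*In particular, $QLR_n(q_n)=O_{\mathbb P}(q_n)$. If also $k=1$, $\Psi=\exp$, and $q_n\to\infty$, then $\{QLR_n(q_n)-q_n\}/\sqrt{2q_n}\Rightarrow N(0,1)$.*

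We have not tried to optimize the exponent $c$.

## 4 Conclusion

Under A1 to A3, the null limit of the QLR statistic for a fully trained network grows linearly in the number of hidden units. For exponential units and one predictor satisfying A4, each unit asymptotically contributes exactly one degree of freedom. For exponential units and Gaussian predictors, the weight set stops affecting the order once the width exceeds its covering number.

Our method has limits. It does not cover the logistic activation or uniformly distributed predictors. For $k\ge2$, it gives the order of $E[T_q]$ but not a limit of $E[T_q]/q$, so numerical critical values still require simulation. Whether that limit exists, and how it grows with $k$, remain open.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $q$, $m$, $n$, or the positions of the exponents within the given set.

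For any convex $w$ and any $R$, restricting the integral that defines $p_w(x)$ to the unit ball centered at $(R+1)x/|x|$ gives $p_w(x)\le C_Re^{-2R|x|}$. Thus $p_w$ integrates every exponential.

**Proof of Lemma 1:** (i) Let $\Lambda^*$ be the Legendre transform of $\Lambda$. Its Hessian is also bounded above and below. Let $w$ be the convolution of $a\mapsto\Lambda^*(2a)$ with a smooth, symmetric, compactly supported probability density. Then $w(a)-\Lambda^*(2a)$ and $D^3w$ are bounded, and $H\asymp I$. This gives A3(i), and A3(ii) with $v=\kappa w$. As a function of $a$, $2a'x-\Lambda^*(2a)$ has maximum $\Lambda(x)$ and Hessian between two negative multiples of $I$. Hence $p_w\asymp e^{-\Lambda}$.

(ii) Take $w(a)=\sum_iw_0(a_i)$, where $w_0$ is even and $w_0''(a)=(\gamma-1)/(\tau^2+a^2)$, with $\tau:=(\gamma-1)\pi/4$. Integrating twice,
$$w_0(a)=2|a|-(\gamma-1)\log(1+|a|)+O(1).$$
Thus $\int e^{2ax-w_0(a)}da\asymp(1-|x|)^{-\gamma}$ for $|x|<1$, and the integral is infinite otherwise. A3(i) follows from $|w_0'''|\le C(w_0'')^{3/2}$. With $\kappa:=2/(\gamma-1)<1$, we have $\kappa w_0-\log w_0''=2\kappa|a|+O(1)$, which gives A3(ii). ■

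**Proof of Lemma 2:** Compactness follows from Lemma B2(ii) below. A function $P(u)e^{\omega u}$ is the limit, as $h\to0$, of $P\{(e^{hu}-1)/h\}e^{\omega u}$. The latter is a combination of $e^{(\omega+jh)u}$, $0\le j\le\deg P$. Apply this with $u=x'\delta_j$; a bias changes only the coefficients of $P$. Likewise $x_i=\lim(e^{hx_i}-1)/h$, so the affine part needs $k+1$ exponents. Dominated convergence gives convergence in $L^2(p)$. ■

The following bound is in the spirit of Turán's power sum method.

**Lemma B1:** *Suppose that all coordinates of all points of $\Gamma$ have modulus at most $\rho$, where $\rho\ge1$. Let $f$ be a locally uniform limit of elements of $\mathcal E_m(\Gamma)$, and put $[f]:=\max\{|\partial^\beta f(0)|:\beta_1,\ldots,\beta_k<m\}$. Then $|\partial^\alpha f(0)|\le(2\rho m)^{|\alpha|}[f]$ for every multi-index $\alpha$.*

**Proof of Lemma B1:** We may assume $f\in\mathcal E_m(\Gamma)$, so that $\prod_{j=1}^m(\partial_i-\zeta_{j,i})f=0$ for each $i$. If $\alpha_i\ge m$, this gives
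$$|\partial^\alpha f(0)|\le\sum_{j=1}^m\binom mj\rho^j|\partial^{\alpha-je_i}f(0)|.$$
Since $\sum_{j\ge1}\binom mj(2m)^{-j}\le e^{1/2}-1<1$, induction on $|\alpha|$ proves the claim. ■

**Proof of Theorem 1:** By Lemmas 2 and B1, there is $A$, depending on the fixed $q$, such that $|\partial^\alpha f(0)|\le A^{|\alpha|}[f]$ on $\mathcal M_q$.

The ratio $[f]/\|f\|$ is bounded on $\mathcal M_q\setminus\{0\}$. Otherwise there are $f_j$ with $[f_j]=1$ and $\|f_j\|\to0$. A subsequence converges locally uniformly to an entire $f$ with $[f]=1$. By Fatou's lemma, $f$ vanishes on a subset of $\mathbb R^k$ of positive measure, which is impossible.

Write $f(x)=\langle a(f),\Phi(x)\rangle_{\ell^2}$, where
$$a_\alpha(f):=(2A)^{-|\alpha|}\partial^\alpha f(0),\qquad\Phi_\alpha(x):=(2A)^{|\alpha|}x^\alpha/\alpha!.$$
The vectors $a(f)$ with $f\in\mathcal M_q$ and $\|f\|\le1$ lie in a compact subset of $\ell^2$. Also $E\|\Phi(X_t)\|_{\ell^2}^2<\infty$. The ergodic theorem, applied to $\Phi(X_t)\otimes\Phi(X_t)$ in Hilbert–Schmidt norm, gives $n^{-1}\sum_tf(X_t)^2\to1$ uniformly over $f\in\mathcal M_q$ with $\|f\|=1$.

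Next, $\sigma^{-1}n^{-1/2}\sum_tU_t\Phi(X_t)$ converges weakly in $\ell^2$ to a Gaussian vector $\mathcal G$. Indeed, any finite set of coordinates obeys the central limit theorem for stationary ergodic martingale differences. By orthogonality, the remaining coordinates have a total second moment that is small uniformly in $n$. The process $\langle a(f),\mathcal G\rangle$ is a version of $W(f)$. It is continuous in $f$, because $a\mapsto\langle a,\Phi\rangle$ is continuous and injective on the compact set above.

Under $\mathcal H_0$,
$$\sum_tU_t^2-n\hat\sigma^2_{n,q}=\sup_{f\in\mathcal M_q,\,\|f\|=1}\frac{\{n^{-1/2}\sum_tU_tf(X_t)\}^2}{n^{-1}\sum_tf(X_t)^2}, \tag{2}$$
with $0/0=0$, and the same identity holds for $q=0$. Since $\hat\sigma^2_{n,0}\to\sigma^2$, the continuous mapping theorem proves the result.

Restricting the $\lambda_j$ to a neighborhood of zero can only lower the statistic. For any finite collection of fixed hidden layers, the restriction is asymptotically inactive, because the fitted output weights can be taken to be $O_{\mathbb P}(n^{-1/2})$. Finite collections approximate $T_q$, so the limit is unchanged. ■

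Three supplementary lemmas precede the proof of Theorem 2. We regard $w$, $v$, and $H$ as functions on $\mathbb C^k$ that depend only on $\operatorname{Re}z$, and $dz$ denotes Lebesgue measure on $\mathbb C^k$.

A3(i) says that $w$ is self-concordant. By Nesterov and Nemirovskii (1994, theorem 2.1.1), there is $r_0>0$ such that
$$\tfrac12H(z)\le H(y)\le2H(z)\quad\text{whenever}\quad|H(z)^{1/2}(y-z)|\le100r_0. \tag{3}$$
Let $d$ be the Riemannian distance of Section 2.2 divided by $r_0$, and let $\mathbb D(z,R)$ denote its closed balls. Put $\operatorname{Vol}(A):=\int_A\det H\,dz$. Fix a maximal set $\mathcal N\subset\mathbb C^k$ of points at mutual $d$-distance at least one. We call these the net points. Every point of $\mathbb C^k$ is at distance less than one from a net point.

**Lemma B2:** *Given A3,*

*(i) for $R\le10$, $\mathbb D(z,R)$ lies between the ellipsoids $\{y:|H(z)^{1/2}(y-z)|\le tr_0\}$ with $t=R/2$ and $t=2R$;*

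*(ii) for each $R$ there is $C_R$ such that every ball of radius $R$ is compact, contains at most $C_R$ net points, and has volume at most $C_R$.*

**Proof of Lemma B2:** Part (i) follows from (3). Consequently, balls with radii in $[1/3,10]$ are compact and have volume $\asymp1$. Comparing volumes, each net point has at most $C$ net points within distance three.

Two net points at distance at most $R$ are joined by a chain of at most $R+2$ such steps. To see this, cut a nearly shortest path into pieces of length at most one, and move each cut point to a nearest net point. This bounds the number of net points in any ball. Each ball is then covered by a bounded number of unit balls, which proves the other claims. ■

For $\theta\in(0,1]$, let $\mathcal B_\theta$ be the Hilbert space of entire functions on $\mathbb C^k$ with
$$\|G\|_\theta^2:=\int|G|^2e^{-\theta w}dz<\infty.$$
For a closed subspace $I$ with orthonormal basis $\{G_i\}$, put
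$$K_I(z):=\sum_i|G_i(z)|^2=\sup\{|G(z)|^2:G\in I,\ \|G\|_\theta\le1\}.$$
We write $K_\theta$ when $I=\mathcal B_\theta$.

**Lemma B3:** *Given A3, with constants depending on $\theta$ and $w$,*

*(i) the map $L_\theta g(z):=\int e^{z'x}g(x)p_{\theta w}(x)dx$ is unitary from complex $L^2(p_{\theta w})$ onto $\mathcal B_\theta$;*

*(ii) $|G(z)|^2e^{-\theta w(z)}\le C\det H(z)\int_{\mathbb D(z,1)}|G|^2e^{-\theta w}$ for every entire $G$;*

*(iii) $K_\theta\asymp e^{\theta w}\det H$, and $\mathcal B_\theta$ is infinite-dimensional.*

**Proof of Lemma B3:** (i) By Plancherel's theorem,
$$\int|L_\theta g(a+i\xi)|^2d\xi=(2\pi)^k\int e^{2a'x}|g|^2p_{\theta w}^2\,dx.$$
Integrating against $e^{-\theta w(a)}da$ shows that $L_\theta$ is an isometry.

Conversely, let $G\in\mathcal B_\theta$. The sub-mean-value inequality shows that $\int|G(a+i\xi)|^2d\xi$ is locally bounded in $a$. By the Paley–Wiener theorem for tubes (Stein and Weiss (1971, theorem III.2.3)), any entire function with this property is a Laplace transform $\int e^{z'x}h(x)dx$ with $e^{a'x}h\in L^2(dx)$ for every $a$. The same calculation gives $\|G\|_\theta^2=\int|h|^2/p_{\theta w}$. Hence $h=g\,p_{\theta w}$ with $g\in L^2(p_{\theta w})$.

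(ii) By (3), on $\mathbb D(z,1)$ the function $w$ differs by at most $C$ from its tangent affine function at $z$. That tangent function is $\operatorname{Re}\ell$ for a complex affine $\ell$. Apply the sub-mean-value inequality to $|Ge^{-\theta\ell/2}|^2$ on the inner ellipsoid of Lemma B2(i), whose Lebesgue measure is $c/\det H(z)$.

(iii) The upper bound follows from (ii). For the lower bound, let $a=\operatorname{Re}z$ and $H=H(a)$. By (3) and convexity, there is $c_0>0$ such that
$$w(a+u)-w(a)-\nabla w(a)'u\ge c_0|H^{1/2}u|-C\quad\text{for all }u\in\mathbb R^k.$$
If $|H^{-1/2}\{2x-\theta\nabla w(a)\}|\le\theta c_0/2$, it follows that
$$1/p_{\theta w}(x)\le Ce^{2a'x-\theta w(a)}(\det H)^{-1/2}.$$
These $x$ form an ellipsoid of measure $c(\det H)^{1/2}$. By (i),
$$K_\theta(z)=\int e^{2a'x}p_{\theta w}(x)dx\ge c\,e^{\theta w(a)}\det H.$$
Since $p_{\theta w}$ is positive on an ellipsoid, (i) also shows that $\mathcal B_\theta$ is infinite-dimensional. ■

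The next lemma places poles in the weight $w$ while changing it substantially on only $O(m)$ balls. We abbreviate plurisubharmonic to psh.

**Lemma B4:** *Given A3, let $\theta:=(1-\kappa)/2$. There is $C_1$, depending only on $w$, with the following property. For every $Z\subset\mathbb C^k$ with at most $m$ points, there are a function $\varphi$ and a set $\Omega\supset Z$ such that*

*(i) $\varphi-\theta w$ is psh;*

*(ii) $\varphi\le w+C_1$ everywhere, and $\varphi\ge w-C_1$ outside $\Omega$;*

*(iii) $e^{-\varphi}$ is not integrable on any neighborhood of any point of $Z$;*

*(iv) at most $C_1m$ net points $y$ satisfy $\mathbb D(y,1)\cap\Omega\ne\emptyset$.*

**Proof of Lemma B4:** Let $I\subset\mathcal B_\theta$ consist of the functions whose derivatives of orders $0,\ldots,k-1$ all vanish on $Z$. Then $\dim I^\perp\le Cm$, so $I\neq\{0\}$, and $K_\theta=K_I+K_{I^\perp}$. Define
$$\varphi:=\log K_I+v+\theta w,\qquad\Omega:=\{z:K_{I^\perp}(z)\ge K_\theta(z)/2\}.$$
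We have $Z\subset\Omega$, because $K_I=0$ on $Z$.

(i) The logarithm of a locally uniformly convergent sum $\sum|G_i|^2$ is psh. So is a convex function of $\operatorname{Re}z$.

(ii) Lemma B3(iii) and A3(ii) give
$$\log K_\theta+v+\theta w=(2\theta+\kappa)w+O(1)=w+O(1).$$
Now use that $K_I\le K_\theta$ everywhere and $K_I>K_\theta/2$ outside $\Omega$.

(iii) By Cauchy's estimates, $K_I(z)=O(|z-\zeta|^{2k})$ near each $\zeta\in Z$. The function $|z-\zeta|^{-2k}$ is not locally integrable in $\mathbb C^k$.

(iv) Sum Lemma B3(ii) over an orthonormal basis of $I^\perp$. Together with Lemma B3(iii), this gives $\int_{\mathbb D(z,1)}K_{I^\perp}e^{-\theta w}\ge c$ for every $z\in\Omega$. Each net point $y$ counted in (iv) therefore satisfies
$$\int_{\mathbb D(y,2)}K_{I^\perp}e^{-\theta w}\ge c.$$
These balls have bounded overlap by Lemma B2(ii). On the other hand,
$$\int_{\mathbb C^k}K_{I^\perp}e^{-\theta w}=\dim I^\perp\le Cm.\qquad■$$

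We use the $L^2$ estimate of Hörmander (1965) in the form that allows singular weights (Demailly (1982)).

**The $L^2$ estimate.** *Let $\psi\in C^2(\mathbb C^k)$ be strictly psh, and let $\varphi-\psi$ be psh and not identically $-\infty$. Let $\eta$ be a $\bar\partial$-closed $(0,1)$-form for which the right side below is finite. Then there is $u$ with $\bar\partial u=\eta$ and*
$$\int|u|^2e^{-\varphi}dz\le\int|\eta|_\psi^2\,e^{-\varphi}dz,$$
*where $|\eta|_\psi$ is the norm defined by the inverse of the complex Hessian of $\psi$.*

**Proof of Theorem 2:** Replacing $p$ by $p_w$ changes norms by bounded factors, so we work in $L^2(p_w)$ and write $L:=L_1$. Fix $R\ge1$, to be chosen below. Given $\zeta_1,\ldots,\zeta_m\in\Gamma$, put $Z:=\{\bar\zeta_1,\ldots,\bar\zeta_m\}$, and take $\varphi$ and $\Omega$ from Lemma B4. In (a) we construct a region $A$. In (b) we show that $A$ carries most of the mass of $Lf$. In (c) we obtain the subspace, and in (d) we count the possibilities.

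(a) Call a net point *marked* if it is counted in Lemma B4(iv). For each point of $Z$, choose a net point within distance one and call it a *root*. Roots are marked, since $Z\subset\Omega$.

Let $S$ be the set of marked points that can be reached from a root through marked points, by steps of length at most $R+3$. Then $|S|\le C_1m$. Define
$$A:=\{z:d(z,S)<R+2\},\qquad\chi(z):=\big[1-R^{-1}\{d(z,S)-2\}_+\big]_+ .$$
The function $\chi$ vanishes outside $A$, equals one near $Z$, and is $R^{-1}$-Lipschitz for $d$. Its gradient is zero almost everywhere outside the shell $\{2<d(z,S)<R+2\}$.

This shell does not meet $\Omega$. Indeed, a point $z\in\Omega$ in the shell would be within distance one of a marked point $y$, and $d(y,S)<R+3$. Then $y\in S$, so $d(z,S)\le1$, a contradiction.

(b) Let $f=\sum_jc_je^{\zeta_j'x}$ and $G:=Lf$. For every $g\in L^2(p_w)$,
$$\langle g,f\rangle=\sum_j\bar c_j\,Lg(\bar\zeta_j).$$
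By Lemma B3(i), $G$ is therefore orthogonal to all elements of $\mathcal B_1$ that vanish on $Z$. Hence $G$ has the least norm among the elements of $\mathcal B_1$ that agree with it on $Z$.

Apply the $L^2$ estimate to $\eta:=G\bar\partial\chi=\bar\partial(\chi G)$ with $\psi:=\theta w$, whose complex Hessian is $\theta H/4$. We have $|\bar\partial\chi|_\psi\le C/R$, and $\eta=0$ almost everywhere on $\Omega$. Using both inequalities of Lemma B4(ii),
$$\int|u|^2e^{-w}\le C\int|u|^2e^{-\varphi}\le\frac C{R^2}\int_{\Omega^c}|G|^2e^{-\varphi}\le\frac{C_2^2}{R^2}\|G\|_1^2,$$
where $C_2$ depends only on $w$.

The function $\chi G-u$ is entire and belongs to $\mathcal B_1$. Near each point of $Z$, $u$ is holomorphic and $|u|^2e^{-\varphi}$ is integrable, so Lemma B4(iii) forces $u=0$ on $Z$. Thus $\chi G-u$ agrees with $G$ on $Z$. By minimality,
$$\|G\|_1\le\|\chi G-u\|_1\le\Big(\int_A|G|^2e^{-w}\Big)^{1/2}+\frac{C_2}R\|G\|_1 .$$
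For $R\ge C_2$, it follows that
$$\int_{A^c}|Lf|^2e^{-w}\le\frac{2C_2}R\|f\|^2. \tag{4}$$

(c) Define an operator $\mathcal T_A$ on $L^2(p_w)$ by $\langle\mathcal T_Ag,g\rangle=\int_A|Lg|^2e^{-w}$. It lies between zero and the identity. By Lemmas B3(iii) and B2(ii),
$$\operatorname{tr}\mathcal T_A=\int_AK_1e^{-w}\le C\operatorname{Vol}(A)\le C_Rm.$$
Let $E$ be spanned by the eigenvectors of $\mathcal T_A$ with eigenvalue at least $1/2$. Then $\dim E\le2C_Rm$, and (4) gives
$$\operatorname{dist}(f,E)^2\le2\langle f-\mathcal T_Af,f\rangle\le\frac{4C_2}R\|f\|^2.$$
Choose $R$ so large that $4C_2/R\le\epsilon^2$.

(d) The subspace $E$ depends only on $S$, so it remains to count the possible sets $S$. The metric is invariant under conjugation. By Lemma B2(ii), the roots therefore lie in a fixed set of $N'\le CN(\Gamma)$ net points. The number of root sets is at most
$$\sum_{j\le m}\binom{N'}j\le\binom{N'+m}m\le e^m(1+N'/m)^m.$$
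Given the roots, explore $S$ breadth first, using a fixed ordering of $\mathcal N$. At each of its at most $C_1m$ points, record which of the at most $C_{R+3}$ net points within distance $R+3$ belong to $S$. This record determines $S$ and has at most $2^{C_{R+3}C_1m}$ possible values. Multiplying the two counts completes the proof. ■

**Proof of Lemma 3:** Apply Theorem 2 with $2m$ exponents and $\epsilon=1/8$. Cover the unit ball of each listed subspace by $e^{Cm}$ balls of radius $1/8$. This covers $\{f\in\mathcal E_{2m}(\Gamma):\|f\|\le1\}$ by $e^D$ balls of radius $1/4$.

Let $F:=\{f\in\mathcal E_m(\Gamma):\|f\|\le1\}$ and $f_0\in F$. For $f\in F$, the difference $f-f_0$ lies in the cone $\mathcal E_{2m}(\Gamma)$. Hence the part of $F$ within distance $r$ of $f_0$ is covered by $e^D$ balls of radius $r/4$, and so by $e^D$ balls of radius $r/2$ centered in $F$. Starting from $f_0=0$ and $r=1$, induction covers $F$, and therefore its closure, by $e^{jD}$ closed balls of radius $2^{-j}$.

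Dudley's entropy bound shows that $W$ is continuous on the unit ball of $\mathcal R_m(\Gamma)$ and that
$$E|W|_{\mathcal R_m(\Gamma)}\le C\sum_j2^{-j}\sqrt{jD}\le C\sqrt D.$$
By the Gaussian Poincaré inequality, this supremum has variance at most one, which gives the second-moment bound. For the Gaussian inequalities used here and below, see Boucheron, Lugosi, and Massart (2013). ■

**Proof of Theorem 3:** (i) Fix $b\in B$, and absorb it into $\Psi$. Choose interior points $\delta_1,\ldots,\delta_{\lceil q/2\rceil}$ of $\Delta$ so that the vectors $\omega_l\delta_j$ with $\omega_l\ne0$ are nonzero and distinct. For $a\in\mathbb R$ and $c\in\mathbb R^k$,
$$a\Psi(x'\delta_j)+(c'x)\Psi'(x'\delta_j)=\lim_{h\to0}h^{-1}\big[\Psi\{x'(\delta_j+hc)\}-(1-ha)\Psi(x'\delta_j)\big].$$
Thus each pair of units generates $k+1$ functions in the closure of the model.

These functions, over all $j$, are linearly independent modulo $\mathcal M_0$. To see this, take $\omega_l\ne0$ with $P_l\ne0$. In a linear combination with coefficients $(a_j,c_j)$, the polynomial multiplying $e^{\omega_lx'\delta_j}$ is
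$$a_jP_l(u)+(c_j'x)\{P_l'(u)+\omega_lP_l(u)\},\qquad u=x'\delta_j.$$
If the combination is affine, this polynomial vanishes. Comparing degrees gives $c_j=0$, and then $a_j=0$.

Use $\lfloor q/2\rfloor$ pairs, together with one single unit if $q$ is odd. The closure of $\mathcal M_q\cap\mathcal M_0^\perp$ then contains a linear space of dimension $\nu_q$. By (1) and the continuity of $W$, this proves (i).

(ii) The lower bound follows from (i). The upper bound follows from Lemmas 2 and 3, since $m_q\le Cq$.

(iii) By (1), $T_q^{1/2}$ is a supremum of centered Gaussian variables with variances at most one. Over a finite symmetric index set, this supremum is a $1$-Lipschitz function $F$ of a standard normal vector. Poincaré's inequality gives $\operatorname{var}(F^2)\le4E[F^2]$. Now let the index set increase to a dense subset. ■

For the proof of Theorem 4, let $k=1$ and fix $\rho\ge1$ with $\Delta\subset[-\rho,\rho]$. Put
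$$m:=q+2,\qquad\tau:=1/(2s),\qquad R:=m^\tau.$$
For a monic polynomial $P$ with real zeros, let $V_P$ be the solution space of $P(d/dx)f=0$, and let $\Pi_P$ be the orthogonal projection onto it in $L^2(p)$.

**Lemma B5:** *Given A3 and A4, the following holds for all large $m$. Let $P$ and $Q$ be monic polynomials with all zeros in $[-\rho,\rho]$, and let $\deg P\ge m/2$. Suppose that, for some polynomial $J$, the function $h:=JQ/P$ satisfies $|h-1|\le\epsilon$ on $\{|z|\ge R\}$. Then $\operatorname{dist}(f,V_P)\le C\epsilon\|f\|$ for all $f\in V_Q$.*

**Proof of Lemma B5:** We may again work in complex $L^2(p_w)$. Let $I_P\subset\mathcal B_1$ consist of the functions divisible by $P$. For real $\delta$, $\langle g,x^je^{\delta x}\rangle=(Lg)^{(j)}(\delta)$. Hence $I_P$ is the orthogonal complement of $LV_P$.

Let $G\in I_P$ with $\|G\|_1=1$. The sub-mean-value inequality and A4 give $\sup_{|z|\le8R}|G|\le e^{C\sqrt m}$. Applying the maximum principle to $G/P$,
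$$\sup_{|z|\le R}|G|\le\Big(\frac{R+\rho}{8R-\rho}\Big)^{m/2}e^{C\sqrt m}\le2^{-m}e^{C\sqrt m}.$$

The function $hG$ is entire and divisible by $Q$. On $\{|z|\ge R\}$ we have $|hG-G|\le\epsilon|G|$. Inside the disc, the maximum principle gives $|hG-G|\le\epsilon2^{-m}e^{C\sqrt m}$. Since $w$ is convex, $\int_{|z|\le R}e^{-w}\le e^{CR}\le e^{C\sqrt m}$. Therefore $\|hG-G\|_1\le2\epsilon$ for large $m$.

It follows that the projection onto $I_P$, followed by the projection onto $LV_Q$, has norm at most $2\epsilon$. Its adjoint has the same norm, which is the assertion. ■

**Proof of Theorem 4:** Let $\mathcal Z$ be the set of polynomials $z^2\prod_{j=1}^q(z-\delta_j)$ with distinct nonzero $\delta_j\in\Delta$. Every element of $\mathcal M_q$ lies in $V_P$ for some $P\in\mathcal Z$, and each such $V_P$ lies in $\mathcal M_q$. Hence
$$T_q-Q_q=\sup_{P\in\mathcal Z}\big\{|W|^2_{V_P}-|W|^2_{V_{z^m}}\big\}. \tag{5}$$
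In (a) we compare each $V_P$ with the polynomials. In (b) we reduce $\mathcal Z$ to $m^C$ representatives. In (c) we combine the two.

(a) Let $r:=\lceil m^{1-\tau/2}\rceil$. For $P\in\mathcal Z$, write $P(z)=z^me(1/z)$, where $e(t)=\prod_j(1-\delta_jt)$. Let $e_r$ be the Taylor polynomial of $e$ of degree $r$.

For large $m$, we have $|e|\le\exp(2\rho m/R)$ on $\{|t|\le2/R\}$ and $|1/e|\le\exp(2\rho m/R)$ on $\{|t|\le1/R\}$. Since $m/R=o(r)$, Cauchy's estimates give
$$|e_r(t)/e(t)-1|\le2^{-r}\exp(4\rho m/R)\le1/m\qquad\text{for }|t|\le1/R.$$
Moreover,
$$\frac{e_r(1/z)}{e(1/z)}=\frac{\{z^re_r(1/z)\}\,z^{m-r}}{P(z)}.$$
By Lemma B5, every unit vector of $V_{z^{m-r}}$ is within $C/m$ of $V_P$. Hence $\operatorname{tr}(\Pi_P\Pi_{z^m})\ge(m-r)(1-C/m^2)$. Both projections have rank $m$, so in Hilbert–Schmidt norm
$$\|\Pi_P-\Pi_{z^m}\|^2_{HS}=2m-2\operatorname{tr}(\Pi_P\Pi_{z^m})\le3r. \tag{6}$$

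(b) Let $s_i(P):=\sum_j\delta_j^i$ and $i_0:=\lceil2/\tau\rceil$. Partition $\mathcal Z$ into at most $m^C$ classes, within each of which $s_1,\ldots,s_{i_0}$ vary by at most $1/m$. For $P$ and $Q$ in the same class and $|z|\ge R$,
$$\Big|\log\frac{Q(z)}{P(z)}\Big|=\Big|\sum_{i\ge1}\frac{s_i(P)-s_i(Q)}{iz^i}\Big|\le\frac{i_0}m+2m\sum_{i>i_0}\Big(\frac\rho R\Big)^i\le\frac Cm.$$
By Lemma B5, each unit vector $f\in V_Q$ satisfies $\|f-\Pi_Pf\|\le C/m$. This difference belongs to $\mathcal M_{2q}$. The same holds with $P$ and $Q$ exchanged, so
$$\big||W|_{V_P}-|W|_{V_Q}\big|\le(C/m)|W|_{\mathcal M_{2q}}.$$
Within each class, $|W|^2_{V_P}$ therefore varies by at most $(2C/m)|W|^2_{\mathcal M_{2q}}$. This is $O_{\mathbb P}(1)$ by Lemmas 2 and 3.

(c) Choose one representative $P$ from each class. The variable $|W|^2_{V_P}-|W|^2_{V_{z^m}}$ is a Gaussian quadratic form. Its operator has trace zero, norm at most one, and Hilbert–Schmidt norm bounded by (6). Its absolute value thus exceeds $C(\sqrt{rt}+t)$ with probability at most $2e^{-t}$.

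Take $t=C'\log m$ with $C'$ large, and apply a union bound over the representatives. By (5) and (b),
$$T_q-Q_q=O_{\mathbb P}\big(\sqrt{r\log m}\big)=O_{\mathbb P}\big(q^{1/2-1/(8s)}\sqrt{\log q}\big).$$
This gives the stated bound. The central limit theorem for $\chi^2_q$ completes the proof. ■

**Proof of Theorem 5:** An affine change of variables reduces the problem to $X_t\sim N(0,I)$. We can then take $w(a)=2|a|^2$, so that $N(\Gamma_\Delta)\le C_kN_\Delta$. The upper bound follows from Lemmas 2 and 3.

For the lower bound, the unit vectors $g_\delta(x):=\exp(x'\delta-|\delta|^2)$ satisfy $\langle g_\delta,g_{\tilde\delta}\rangle=\exp(-|\delta-\tilde\delta|^2/2)$. Choose a maximal $R_k$-separated subset of $\Delta$, with $R_k$ so large that each row of the Gram matrix has off-diagonal sum at most $1/2$. This subset has $N'\ge c_kN_\Delta$ points.

Suppose that $N'\ge2q$, and form $q$ disjoint blocks of $\lfloor N'/q\rfloor$ points. By Sudakov's inequality, the maximum of $W(g_\delta)$ over a block has mean at least $c\{\log(N'/q)\}^{1/2}$. The sum of the $q$ maximizing functions lies in $\mathcal M_q$ and has squared norm at most $3q/2$. Hence
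$$E[T_q]+k+1=E|W|^2_{\mathcal M_q}\ge c\,q\log(N'/q).$$
Combining this with $E[T_q]\ge q$ proves the lower bound. If $N'<2q$, the inequality $E[T_q]\ge q$ suffices. ■

**Proof of Theorem 6:** Let $m:=m_{q_n}\le Cn^c$ and $\ell:=\lceil n^{3c}\rceil$. Let $\Pi$ be the $L^2(p)$ projection onto the polynomials of degree at most $\ell$, and let $\|\cdot\|_\infty$ be the supremum norm on the cube.

We use two facts about such a polynomial $P$. First, expanding in Chebyshev polynomials shows that its coefficients are at most $C^\ell\|P\|_\infty$. Second,
$$\|P\|_\infty\le C\ell^{k(\gamma+1)}\|P\|. \tag{7}$$
Indeed, by Markov's inequality for derivatives of polynomials, $|P|\ge\|P\|_\infty/2$ on a subcube of side $\ell^{-2}/C$. This subcube has probability at least $\ell^{-2k(\gamma+1)}/C$.

Now let $f\in\mathcal M_{q_n}$, and let $P$ be its Taylor polynomial of degree $\ell$. For large $n$, Lemma B1 gives
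$$\|f-P\|_\infty\le[f]\sum_{j>\ell}\frac{(2k\rho m)^j}{j!}\le(Cm/\ell)^\ell[f].$$
Some coefficient of $P$ has modulus at least $m^{-km}[f]$, so $\|P\|_\infty\ge C^{-\ell}m^{-km}[f]$. Hence $\|f-P\|_\infty\le e^{-\ell}\|P\|_\infty$ for large $n$. Applying (7) to $P$ and to $\Pi(f-P)$, we obtain
$$\|f-\Pi f\|_\infty\le n^{-2}\|f\|\quad\text{for all }f\in\mathcal M_{q_n}. \tag{8}$$

Let $\phi$ be the vector formed by an orthonormal basis of the range of $\Pi$, and let $d_n$ be its length. By (7), we can choose $c\le1/100$, depending only on $k$ and $\gamma$, so that $\sup_x|\phi(x)|\le n^{1/100}$ for large $n$. Then $d_n=E|\phi(X_t)|^2\le n^{1/50}$. A second-moment calculation gives
$$\Big\|n^{-1}\sum_t\phi(X_t)\phi(X_t)'-I\Big\|_{HS}=O_{\mathbb P}(n^{-1/10}).$$

Put $\xi_t:=\sigma^{-1}n^{-1/2}U_t\phi(X_t)$. These vectors are independent and centered, and their sum has identity covariance. Yurinskii's coupling (Pollard (2002, chapter 10)) provides, for each $\epsilon>0$, a standard normal vector $g$ with
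$$\mathbb P\Big(\Big|\sum_t\xi_t-g\Big|>3\epsilon\Big)\le CB_n\Big(1+\frac{|\log B_n|}{d_n}\Big),\qquad B_n:=\frac{d_n}{\epsilon^3}\sum_tE|\xi_t|^3.$$
For $\epsilon=n^{-1/10}$ we have $B_n\le Cn^{-3/20}$. Construct $W$ so that $W(\phi)=g$.

By (8), the set $\{f-\Pi f:f\in\mathcal M_{q_n},\|f\|\le1\}$ has radius at most $n^{-2}$. It inherits the covering bound of Lemma 3, so Dudley's bound shows that the supremum of $|W|$ over it is $O_{\mathbb P}(n^{-1})$. Therefore, uniformly over $f\in\mathcal M_{q_n}$ with $\|f\|=1$,
$$\frac1{\sigma\sqrt n}\sum_tU_tf(X_t)=W(f)+O_{\mathbb P}(n^{-1/10}),\qquad\frac1n\sum_tf(X_t)^2=1+O_{\mathbb P}(n^{-1/10}).$$

The Marcinkiewicz–Zygmund law gives $\hat\sigma^2_{n,0}=\sigma^2+O_{\mathbb P}(n^{-1/3})$, and Lemma 3 gives $|W|^2_{\mathcal M_{q_n}}=O_{\mathbb P}(q_n)$. Substituting into (2),
$$QLR_n(q_n)=T_{q_n}+O_{\mathbb P}(q_nn^{-1/10})=T_{q_n}+o_{\mathbb P}(1).$$
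The remaining assertions follow from Theorems 3 and 4. ■
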